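# SCHEDULING GAUSSIAN CAUSAL DENOISING: FROM CONSECUTIVE BATCHES TO A WORST-CASE SPEEDUP LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal denoiser generates a sequence of length $H$ exactly if it completes one position at a time. We ask how much of this waiting a better schedule can remove. We consider standardized Gaussian targets with condition number at most $\kappa\ge2$, the optimal denoiser, exact integration, and monotone schedules chosen from the covariance before sampling. For a sufficiently small error $\varepsilon$ per position, measured by KL divergence from target to output, the best grouping needs $H^{1-\Theta(\varepsilon/\kappa)}$ batches in the worst case, up to constant factors. Strided batches attain this rate, whereas consecutive batches and rolling schedules can need linear time already at $\kappa=2$. The obstruction also covers arbitrarily overlapping noise schedules and both directions of KL, with lower bound $\Omega(H^{1-O(\sqrt\varepsilon/\kappa)})$. In particular, condition number $\log H$ suffices to limit every such schedule to a constant speedup. For KL from output to target, our upper bound requires an additional attention mask.

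## 1 INTRODUCTION

Streaming generators save time by starting a position before its predecessors are finished. Per-position noise levels, rolling windows, pipelined chunks and strided groups all serve this purpose (Chen et al., 2024; Ruhe et al., 2024; Zhang et al., 2027; Karami & Ghodsi, 2026). When the denoiser reads only current and earlier positions, this overlap can change the generated distribution. If a small error per position is acceptable, how large a speedup can the best schedule deliver? Which property of the data sets the limit?

Anonymous (2026) gives the closest analysis. For Gaussian targets, that work characterizes the exact schedules and splits the error of consecutive batches into additive costs. It then selects a partition within 1% of the best consecutive one on a weakly correlated family. It does not determine what nonconsecutive batches or overlapping schedules can achieve. A lower bound for them faces two difficulties. Their error no longer splits into batch costs. Moreover, an unfinished position can often be inferred from other positions, so ignoring a dependence may cost almost nothing.

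Our insight is to count the distance scales at which a target carries dependence. There are about $\log H$ scales, and the condition number limits the total dependence that they share. A schedule can therefore skip the cheapest scales. Conversely, a target with unequal conditional variances can place dependence of order $\kappa/\log H$ on every scale. Inferring unfinished positions does not rescue the schedule on this target, because the information used for the inference is itself paid for in error.

Our contributions concern Gaussian targets and the exactly integrated optimal denoiser.

**A lower bound for every monotone schedule.** For $\kappa\ge2$ and small $\varepsilon$, we construct targets on which error $\varepsilon H$, in either KL direction, requires schedule length $\Omega(H^{1-O(\sqrt\varepsilon/\kappa)})$. For arbitrary batches and KL from target to output, $\sqrt\varepsilon$ improves to $\varepsilon$.

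**A matching batch plan.** Every target with condition number at most $\kappa$ admits $O(H^{1-\varepsilon/(62\kappa)})$ batches with KL from target to output at most $\varepsilon H$. With an attention mask, the same count controls both directions.

**A separation from left-to-right schedules.** Schedules that always keep earlier positions ahead of later ones need linear length, at small error per position, on a target with $\kappa\le2$. They cannot attain the optimal rate.

## 2 Background and Motivation

**Distant dependence has a limited budget.** Cut a sequence into strands of length $\ell$ and generate $m$ neighboring strands side by side. This saves a factor of about $m$. It affects only pairs that lie in different strands of one group. The affected pairs are disjoint for $\ell=m,m^2,m^3,\dots$, so some choice of $\ell$ loses little. This averaging is the idea of Valiant's depth reduction for circuits (Valiant, 1977).

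**Some dependence graphs have no cheap scale.** A depth-robust graph retains a long directed path after many vertices are deleted (Erdős et al., 1975; Schnitger, 1983). Such graphs suggest hard targets. However, a schedule does not delete vertices. It reveals them gradually, and the denoiser combines all the partial information it can see.

**Conditional scales determine how much dependence fits.** Consider a standardized reading that sums $\Delta$ earlier sources with signs and has conditional variance about $1/\Delta$. Each source then matters as much as the reading's own randomness. With suitable signs, a whole network of these readings has condition number only $O(\Delta)$. The unequal conditional scales emphasized by Anonymous (2026) thus produce the dependence on $\kappa$ in our lower bound.

**The remaining question.** We need to turn a gradual schedule with small final error into a small set of deleted vertices. Section 3 does this. Section 4 shows that the resulting rate is attained.

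## 3 When parallel generation must be slow

**Training path and generated law.** We use the model of Anonymous (2026). Let $\mathcal P(H,\kappa)$ be the set of laws $P=\mathcal N(0,\Sigma)$ on $\mathbb R^H$ with $\Sigma_{jj}=1$ and $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le\kappa$. For $X\sim P$ and independent $G\sim\mathcal N(0,I)$, put

$$Y_j(t)=\alpha_j(t)X_j+b_j(t)G_j,\qquad \alpha_j=\sin(\pi q_j/2),\quad b_j=\cos(\pi q_j/2).$$

A *schedule* consists of continuous, nondecreasing, piecewise $C^1$ functions $q_j$ on $[0,1]$ with $q_j(0)=0$ and $q_j(1)=1$. It may depend on $\Sigma$, but not on the generated values. The sampler is

$$\dot{\widehat Y}_j=\mathbb E\big[\dot Y_j\mid Y_j=\widehat Y_j,\ Y_{M_j}=\widehat Y_{M_j}\big],\qquad \widehat Y(0)=\xi\sim\mathcal N(0,I),\tag{1}$$

and $Q$ denotes the law of $\widehat X=\widehat Y(1)$.

The original, *unmasked* sampler has $M_j=\{1,\dots,j-1\}$. A *mask* replaces each $M_j$ by a fixed subset. The same denoiser supplies masked predictions through separate calls in which the hidden positions are set to pure noise.

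**The cost of a schedule.** Define

$$\operatorname{len}(q)=\int_0^1\max_j\dot q_j(t)\,dt .$$

This is the running time if no position may move faster than one full denoising per unit time. A schedule that is affine on each of $D$ time intervals has length at most $D$.

A *batch plan* is a map $\tau$ from the positions onto $\{1,\dots,D\}$. In stage $k$, the positions with $\tau(j)=k$ move from $q=0$ to $q=1$ along a common profile, and all others pause. Its length is $D$. Batches need not be intervals.

Sequential generation is exact and has length $H$. A denoiser that reads all positions is exact with one batch (Lipman et al., 2023). Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

**Theorem 3.1 (Lower bound for all schedules).** There is an absolute $\varepsilon_0\in(0,1]$ such that the following hold for all $H\ge1$, $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$, with or without masks.

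1. For some $P\in\mathcal P(H,\kappa)$, every batch plan with $\mathrm{KL}(P\|Q)\le\varepsilon H$ has at least $cH^{1-C\varepsilon/\kappa}$ batches.
2. For some $P\in\mathcal P(H,\kappa)$, every schedule with $\min\{\mathrm{KL}(Q\|P),\mathrm{KL}(P\|Q)\}\le\varepsilon H$ has length at least $cH^{1-C\sqrt\varepsilon/\kappa}$.

The second statement includes the schedule class, sampler and error $\mathrm{KL}(Q\|P)$ of Anonymous (2026). At $\kappa=\log H$, it gives length $\Omega(H)$.

**The hard target.** Take a depth-robust graph on $n=\lfloor H/3\rfloor$ vertices, with indegree at most $\Delta$ and with $u<v$ for every edge $u\to v$. Put $A_{vu}=\pm\sqrt w$ on edges and $A_{vu}=0$ elsewhere, where $0<w\le1$. For independent standard normals $Z_v,W_v,N_v$ and $\rho=1/10$, define

$$R_v=(AZ)_v+\rho Z_v+g_vW_v+N_v,\qquad g_v^2=w\Delta-\sum_uA_{vu}^2,\qquad \sigma^2=1+\rho^2+w\Delta.$$

The target is

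$$X=(W_1,\ R_1/\sigma,\ Z_1,\ W_2,\ R_2/\sigma,\ Z_2,\ \dots),\tag{2}$$

followed by at most two independent standard normals. The variables $W_v$ serve only to equalize variances.

Each *reading* $R_v$ depends on the *sources* $Z_u$ of its parents. Each source $Z_v$ is correlated with the reading just before it. Accurate generation should therefore follow the order $Z_u,R_v,Z_v$ along most edges.

*Proof idea.* We work with the volume excess $V=\frac12\log(\det\operatorname{Cov}(\widehat X)/\det\Sigma)$, which is a sum of nonnegative terms and is small when either KL is small (Appendix A). It dominates an integral that measures how much the readings reveal about unfinished sources.

This integral cannot increase when readings are made weaker or sources are made better known. We use both changes to rescale the network until no vertex is heavily involved in premature generation. In the rescaled network, inference from other readings removes at most half of the cost. The rescaled vertices, together with one endpoint of each remaining premature edge, form a set of size $O(V/w)$. Outside it, every path is generated in order (Appendix B).

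The condition number permits $\Delta$ of order $\kappa/w$, and the graph retains a path with $\Omega(n^{1-C/\Delta})$ vertices (Appendix C). □

## 4 From the lower bound to a matching batch plan

The hard target spreads its dependence over all distance scales. The next theorem shows that no target is substantially harder for batch plans.

**Theorem 4.1 (Strided batches).** Let $P\in\mathcal P(H,\kappa)$ and $0<\varepsilon\le1$. Each of the following can be achieved with at most $12H^{1-\varepsilon/(62\kappa)}$ batches.

1. The unmasked sampler has $\mathrm{KL}(P\|Q)\le\varepsilon H$.
2. A masked sampler has $\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le\varepsilon H$.

*Proof idea.* Choose the strand length at which the Cholesky factor of $\Sigma$ and its inverse have the least mass between parallel strands. If those strands are masked from each other, this mass bounds both divergences.

Without a mask, positions in one batch also interact while they are noisy. Giving each strand a random delay makes almost all of these interactions tiny. We run the few exceptional batches sequentially (Appendix D). □

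**Corollary 4.2 (Worst-case speedup).** Let $D_*$ be the least $D$ such that every $P\in\mathcal P(H,\kappa)$ has an unmasked plan with at most $D$ batches and $\mathrm{KL}(P\|Q)\le\varepsilon H$. For $\kappa\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$cH^{1-C\varepsilon/\kappa}\le D_*\le12H^{1-\varepsilon/(62\kappa)}.$$

Hence the speedup $H/D_*$ tends to infinity if and only if $\varepsilon\log H/\kappa$ does.

At fixed $\varepsilon\le\varepsilon_0$, Theorem 3.1(2) shows that overlapping schedules obey the same law $H^{1-\Theta(1/\kappa)}$. When masks are allowed, this holds in either KL direction.

**Left-to-right schedules miss this rate.** Call a schedule *ordered* if $q_1(t)\ge\dots\ge q_H(t)$ for all $t$. Consecutive batches, rolling windows and pyramid schedules are ordered.

**Proposition 4.3 (Ordered schedules).** Let $\Sigma$ be tridiagonal with unit diagonal and adjacent entries $1/6$, so that $P\in\mathcal P(H,2)$. Every ordered schedule satisfies

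$$\operatorname{len}(q)\ge H/3-C\min\{\mathrm{KL}(Q\|P),\mathrm{KL}(P\|Q)\}.$$

This target belongs to the family covered by the 1% guarantee of Anonymous (2026). The proof is in Appendix A.3.

## 5 Conclusion

For Gaussian targets, the condition number determines the worst-case speedup of batched causal denoising, up to constant factors and constants in the exponent. With KL from target to output, a bounded condition number permits a polynomial speedup. A logarithmic one can exclude all but a constant speedup, for every monotone schedule and in either direction.

Two gaps remain. For overlapping schedules, or for KL from output to target, our lower bound has $\sqrt\varepsilon$ where the upper bound has $\varepsilon$. We also do not know whether the upper bound for KL from output to target holds without masks. Our constants are large, so the results describe asymptotic behavior. They do not cover value-dependent schedules, renoising, learned fields or finite-step solvers.

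## A Volume excess and final error

### A.1 A formula for each position

Given $Y_{M_j}(t)$, let $X_j$ have mean $\mu_j$ and variance $h_j(t)$. Gaussian regression writes (1) as

$$\dot{\widehat Y}_j=\dot\alpha_j\mu_j+\frac{\alpha_j\dot\alpha_j(h_j-1)}{b_j^2+\alpha_j^2h_j}\,(\widehat Y_j-\alpha_j\mu_j),\tag{3}$$

where $\mu_j$ is evaluated at $\widehat Y_{M_j}$. The coefficients are integrable. Hence $\widehat X=F\xi$, with $F$ lower triangular and with positive diagonal.

Let $T=\operatorname{chol}(\Sigma)$ and $U=T^{-1}F$. Write $d_j=T_{jj}^2=\operatorname{Var}(X_j\mid X_{<j})$ and define

$$V_j=\log U_{jj},\qquad V=\sum_jV_j,\qquad x_j=\frac{h_j}{d_j}-1,\qquad \gamma_j=\frac{\alpha_j^2d_j}{b_j^2+\alpha_j^2d_j}.$$

The function $x_j$ is nonnegative. It is nonincreasing because every observation becomes more precise with time. The function $\gamma_j$ is nondecreasing from $0$ to $1$.

The following lemma recasts the volume identity of Anonymous (2026, Eq. 4) and extends it to masks.

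**Lemma A.1.** For every schedule, mask and time $t$,

$$V_j=\frac12\int_0^1\frac{x_j\dot\gamma_j}{1+\gamma_jx_j}\ \ge\ \frac12\log\big(1+\gamma_j(t)x_j(t)\big)\ \ge\ 0.\tag{4}$$

With $\phi(z)=z-\frac12(1-e^{-2z})$, both KL divergences are at least $\sum_j\phi(V_j)$. If either is at most $\varepsilon H$ with $\varepsilon<1/3$, then $V\le\sqrt{3\varepsilon}\,H$.

*Proof.* Drop the index $j$ inside the integrals. By (3) and $b^2=1-\alpha^2$,

$$\log F_{jj}=\int_0^1\frac{\alpha\dot\alpha(h-1)}{b^2+\alpha^2h},\qquad \log T_{jj}=\int_0^1\frac{\alpha\dot\alpha(d-1)}{b^2+\alpha^2d}.$$

The integrands differ by

$$\frac{\alpha\dot\alpha(h-d)}{(b^2+\alpha^2h)(b^2+\alpha^2d)}=\frac{x\dot\gamma}{2(1+\gamma x)}.$$

Restricting the integral to $[0,t]$ and replacing $x$ by $x(t)$ gives the inequality in (4).

The Gaussian KL formula gives

$$\mathrm{KL}(P\|Q)=\tfrac12(\|U^{-1}\|_{\mathrm F}^2-H)+V,\qquad \mathrm{KL}(Q\|P)=\tfrac12(\|U\|_{\mathrm F}^2-H)-V.\tag{5}$$

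Keeping only diagonal entries leaves $\sum_j\phi(V_j)$ and $\sum_j\phi(-V_j)$, and $\phi(-z)\ge\phi(z)$ for $z\ge0$. The function $\phi$ is convex and increasing on $[0,\infty)$, with $\phi(z)\ge z^2/3$ on $[0,1]$. Jensen's inequality gives the last claim. □

### A.2 A linear bound for batch plans

For a plan $\tau$, write

$$J_j=\{i<j:\tau(i)<\tau(j)\},\qquad B_j=\{i<j:\tau(i)=\tau(j)\}.$$

Its *refinement* is the unmasked plan that splits every batch into singletons in increasing order of position.

**Lemma A.2.** For any batch plan and mask, the volume excess $V'$ of the refinement is at most $\mathrm{KL}(P\|Q)$, where $Q$ is generated by the original plan.

*Proof.* Positions that are still pure noise have zero regression coefficients. Thus $\widehat X_j-F_{jj}\xi_j$ is a linear function of $\widehat X_{J_j}$ and $\xi_{B_j}$. By triangularity, $\xi_{B_j}$ is determined by $\widehat X_{J_j\cup B_j}$.

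Since $\xi_j$ is independent of $\widehat X_{<j}$, the conditional law of $\widehat X_j$ given $\widehat X_{<j}$ depends only on $\widehat X_{J_j\cup B_j}$. Among such conditional laws, the true one has the least expected log loss under $P$. The chain rule therefore gives

$$\mathrm{KL}(P\|Q)\ge\frac12\sum_j\log\frac{\operatorname{Var}(X_j\mid X_{J_j\cup B_j})}{d_j}.$$

In the refinement, $h_j$ equals this numerator while $\gamma_j$ moves. By (4), the right side is $V'$. □

### A.3 Proof of Proposition 4.3

Let $t_j^-$ and $t_j^+$ be the first times at which $q_j$ equals $1/3$ and $2/3$. We will use three facts here and in Appendix B:

- The interval $[t_j^-,t_j^+]$ contributes at least $1/3$ to the length.
- Up to time $t_j^+$, we have $b_j^2\ge1/4$.
- At time $t_j^-$, we have $\gamma_j=d_j/(d_j+3)$.

The tridiagonal target has spectrum in $[2/3,4/3]$, so $2/3\le d_j\le1$. Its Cholesky factor is bidiagonal with $T_{j,j-1}\ge1/6$. Revealing $X_{<j-1}$ and $Y_{j-1}$ can only lower $h_j$, so

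$$x_j\ge h_j-d_j\ge T_{j,j-1}^2(1-\gamma_{j-1})\ge b_{j-1}^2/36.$$

If $t_{j-1}^+>t_j^-$, then (4) at time $t_j^-$ gives $V_j\ge c$. By Lemma A.1, the number of such $j$ is at most $C$ times either divergence.

For two remaining positions $j<j'$, orderedness gives $t_j^+\le t_{j'-1}^+\le t_{j'}^-$. Their intervals have disjoint interiors, and summing their contributions proves the proposition. □

## B Proof of the lower bound

The graph is supplied by the following lemma, proved in Appendix C.

**Lemma B.1.** For integers $1\le\Delta\le c\log n$, there is a graph on $\{1,\dots,n\}$, with edges directed from smaller to larger vertices, such that:

1. indegrees are at most $\Delta$ and outdegrees are at most $100\Delta$;
2. two distinct vertices have at most one common parent;
3. deleting any set of at most $n/10$ vertices leaves a path with at least $cn^{1-96/\Delta}$ vertices.

### B.1 The condition number

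Every bipartite graph with maximum degree at most $k\ge2$ has a signing whose adjacency matrix has norm at most $2\sqrt{k-1}$. This is the signing theorem of Marcus et al. (2015), combined with the root bound of Heilmann & Lieb (1972). Apply it to the bipartite graph between the rows and columns of $A$. It gives signs with $\|A\|\le20\sqrt{w\Delta}$.

Put $B=[\operatorname{diag}(g),\ A+\rho I]$, so that $\|B\|\le21\sqrt{w\Delta}+\rho$. The map from $((W,Z),N)$ to $((W,Z),R/\sigma)$ and its inverse are

$$\begin{pmatrix}I&0\\B/\sigma&I/\sigma\end{pmatrix},\qquad\begin{pmatrix}I&0\\-B&\sigma I\end{pmatrix}.$$

Hence the target (2) has condition number at most $(\sigma+\|B\|)^4/\sigma^2$. This is at most $C(1+w\Delta)$, and its limit as $w\Delta\to0$ is below $3/2$. All marginal variances equal one. Consequently, for an absolute $c_1\in(0,1]$,

$$\kappa\ge2\ \text{ and }\ w\Delta\le c_1\kappa\quad\Longrightarrow\quad P\in\mathcal P(H,\kappa).\tag{6}$$

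We take $c_1$ small enough that Lemma B.1 applies whenever $1\le\Delta\le c_1\log n$.

### B.2 From volume excess to deleted vertices

Let $p_u(t)$ be the value of $b^2$ at the position of $Z_u$. It is the variance of $Z_u$ given its own noisy value. Let $\omega_v(t)$ be the value of $\gamma$ at the position of $R_v$. The *exposure* of an edge $u\to v$ is $\int_0^1p_u\dot\omega_v$. It measures how much of the reading is generated while the source is unknown.

**Lemma B.2 (Few vertices cover the exposed edges).** For every schedule and mask, some set of at most $192V/w$ vertices meets every edge of exposure at least $1/8$.

*Proof.* Let $\Lambda=\operatorname{diag}(p)$ and $\Omega=\operatorname{diag}(\omega)$, and let $a_v^{\mathsf T}$ be row $v$ of $A$. Define

$$\Pi=(\Lambda^{-1}+A^{\mathsf T}\Omega A)^{-1},\qquad \mathcal I(p,\omega)=\sum_v\int_0^1a_v^{\mathsf T}\Pi a_v\,\dot\omega_v .$$

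Formulas containing $\Lambda^{-1}$ or $\Omega^{-1}$ are extended to zero entries by continuity.

**Step 1: the volume excess dominates $\mathcal I$.** Write $s=b^2/\alpha^2$ at the position of $R_v$. That position has $d=(1+\rho^2)/\sigma^2$. Given $W$, its noisy value observes $((A+\rho I)Z)_v$ with independent noise of precision

$$\frac1{1+\sigma^2s}\le\frac{1+\rho^2}{1+\rho^2+\sigma^2s}=\omega_v.\tag{7}$$

The term $\rho Z_v+N_v$ is independent of all earlier positions. Therefore $(1+\rho^2)x$ at this position is the variance of $(AZ)_v+g_vW_v$ given its context.

Enlarge that context to include $W$, every noisy source, and every noisy reading other than $R_v$. Let $\Omega_v$ be $\Omega$ with entry $v$ set to zero. The posterior precision of $Z$ is then at most

$$\Lambda^{-1}+(A+\rho I)^{\mathsf T}\Omega_v(A+\rho I)\preceq\Lambda^{-1}+2\rho^2I+2A^{\mathsf T}\Omega_vA\preceq2(\Lambda^{-1}+A^{\mathsf T}\Omega_vA).$$

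Thus $x\ge\tilde x/3$, where $\tilde x=a_v^{\mathsf T}(\Lambda^{-1}+A^{\mathsf T}\Omega_vA)^{-1}a_v$. By the Sherman–Morrison formula,

$$\frac{x}{1+\omega_vx}\ge\frac13\,\frac{\tilde x}{1+\omega_v\tilde x}=\frac13a_v^{\mathsf T}\Pi a_v.$$

Summing (4) over the readings gives $\mathcal I(p,\omega)\le6V$.

**Step 2: rescaling cannot increase $\mathcal I$.** Call a pair of nonnegative, absolutely continuous paths *admissible* if $p$ is nonincreasing with $p(1)=0$ and $\omega$ is nondecreasing with $\omega(0)=0$. The function $\Phi=\log\det(I+\Lambda A^{\mathsf T}\Omega A)$ satisfies

$$\frac{\partial\Phi}{\partial\omega_v}=a_v^{\mathsf T}\Pi a_v,\qquad \frac{\partial\Phi}{\partial p_u}=\big[A^{\mathsf T}(\Omega^{-1}+A\Lambda A^{\mathsf T})^{-1}A\big]_{uu}.$$

The first derivative is nondecreasing in $p$, and the second is nondecreasing in $\omega$. Since $\Phi$ vanishes at both ends of an admissible pair,

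$$\mathcal I=\sum_v\int_0^1\frac{\partial\Phi}{\partial\omega_v}\,\dot\omega_v=\sum_u\int_0^1\frac{\partial\Phi}{\partial p_u}\,(-\dot p_u).$$

Take constants $y_u,z_v\in(0,1]$. The first expression shows that replacing $p_u$ by $y_up_u$ cannot increase $\mathcal I$. The second then shows the same for replacing $\omega_v$ by $z_v\omega_v$. Hence $\mathcal I(yp,z\omega)\le6V$.

**Step 3: a second-order bound.** For any admissible pair, let $e_{vu}=A_{vu}^2\int_0^1p_u\dot\omega_v$. Denote its row sums by $r_v$ and its column sums by $k_u$. Monotonicity gives $A_{vu}^2p_u(t)\omega_v(t)\le e_{vu}$ at every time.

Since $\Pi\succeq\Lambda-\Lambda A^{\mathsf T}\Omega A\Lambda$,

$$a_v^{\mathsf T}\Pi a_v\ge\sum_uA_{vu}^2p_u-\sum_{v'}\omega_{v'}\Big(\sum_uA_{vu}A_{v'u}p_u\Big)^2.$$

The subtracted term with $v'=v$ is at most $r_v\sum_uA_{vu}^2p_u$. For $v'\ne v$, the inner sum has at most one nonzero term, by Lemma B.1(2). These terms therefore total at most $\sum_uk_uA_{vu}^2p_u$. Integrating against $\dot\omega_v$ and summing over $v$ gives

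$$\mathcal I\ge\sum_{v,u}e_{vu}-\sum_vr_v^2-\sum_uk_u^2.\tag{8}$$

**Step 4: choosing the rescaling.** With $e$ computed from the actual schedule, maximize

$$\sum_u\log y_u+\sum_v\log z_v-4\sum_{v,u}z_vy_ue_{vu}$$

over $(0,1]^{2n}$. A maximizer exists because the objective tends to $-\infty$ when any coordinate tends to zero.

At the maximizer, every row sum of $(z_vy_ue_{vu})$ is at most $1/4$, with equality if $z_v<1$. The same holds for the columns and $y_u$. Let $E$ be the sum of all entries of this matrix. Applying (8) to $(yp,z\omega)$ gives $6V\ge E-E/4-E/4$, so $E\le12V$.

At most $8E\le96V$ vertices have $y_v<1$ or $z_v<1$. An edge that avoids them and has exposure at least $1/8$ contributes at least $w/8$ to $E$. There are at most $96V/w$ such edges. Adding one endpoint of each, and using $w\le1$, proves the lemma. □

### B.3 A source must wait for its reading

Let $t_v^\pm$ be the times of Appendix A.3 for the position of $Z_v$. Call $v$ *early* if $\omega_v(t_v^-)\le1/2$.

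At this position, $d=1/(1+\rho^2)$. Revealing all positions before $R_v$ and using (7) gives $h\ge1/(1+\rho^2\omega_v)$. For an early vertex, we thus have $x\ge1/201$ and $\gamma\ge1/5$ at time $t_v^-$. By (4), this position contributes at least $\frac12\log(1+1/1005)$ to $V$. With Lemma A.1,

$$\#\{\text{early vertices}\}\le C\min\{\mathrm{KL}(Q\|P),\mathrm{KL}(P\|Q)\}.\tag{9}$$

### B.4 Proof of Theorem 3.1

Every schedule has length at least one, so we may assume that $H$ exceeds any fixed absolute constant. For $0<w\le c_1$, choose

$$\Delta=\big\lfloor c_1\min\{\kappa/w,\ \log n\}\big\rfloor\ge1.$$

By (6), the target lies in $\mathcal P(H,\kappa)$. Also $1/\Delta\le C(w/\kappa+1/\log n)$. By Lemma B.1, deleting at most $n/10$ vertices leaves a path with at least

$$cH^{1-Cw/\kappa}\tag{10}$$

vertices. Below, $C_1$ is a sufficiently large absolute constant. We then choose $\varepsilon_0<1/3$ small enough that $w\le c_1$ in both cases.

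**Arbitrary schedules.** Take $w=C_1\sqrt\varepsilon$ and suppose that one divergence is at most $\varepsilon H$. Lemma A.1 gives $V\le\sqrt{3\varepsilon}H$. Delete the early vertices and the set from Lemma B.2. By (9), this removes at most $C\sqrt\varepsilon H/w\le n/10$ vertices.

Every remaining edge $u\to v$ has $t_u^+\le t_v^-$. Otherwise $p_u\ge1/4$ on $[0,t_v^-]$ and $\omega_v(t_v^-)>1/2$, so the exposure would exceed $1/8$. Along a remaining path, the intervals $[t_v^-,t_v^+]$ therefore have disjoint interiors. Each contributes at least $1/3$ to the length, and (10) proves statement 2.

**Batch plans.** Take $w=C_1\varepsilon$ and suppose that $\mathrm{KL}(P\|Q)\le\varepsilon H$. The refinement has $V'\le\varepsilon H$ by Lemma A.2. Delete the set that Lemma B.2 gives for the refinement, and delete the early vertices of the original plan. This removes at most $C\varepsilon H/w\le n/10$ vertices.

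If $\tau(R_v)<\tau(Z_u)$ on an edge $u\to v$, that edge has exposure one in the refinement. If $\tau(R_v)\ge\tau(Z_v)$, then the reading has $q\le1/3$ at time $t_v^-$ in the original plan. In that case $\omega_v(t_v^-)\le1/4$, so $v$ is early. Hence every remaining edge satisfies

$$\tau(Z_u)\le\tau(R_v)<\tau(Z_v).$$

The sources on a remaining path lie in distinct batches, and (10) proves statement 1. □

## C The dependence graph

Lemma B.1 is an auxiliary statement in the line of Erdős et al. (1975) and Schnitger (1983). The edge distribution follows the idea of DRSample (Alwen et al., 2017). The first step below adapts the binary-search argument of Ergün et al. (2000) to random search trees (Seidel & Aragon, 1996). We include a proof because we need the dependence on $\Delta$ and the restriction on common parents.

**An inequality for sequences.** Let $f_1,\dots,f_N\in\{1,\dots,D\}$. Call a pair $i<j$ *inverted* if $f_i\ge f_j$. Then

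$$D\ge\sum_j\exp\Big(-\sum_{i\text{ inverted with }j}\frac1{|i-j|}\Big).\tag{11}$$

To prove this, give the indices independent uniform priorities. Call $i\ne j$ an ancestor of $j$ if $i$ has the highest priority in the closed interval between them. Keep $j$ if none of its ancestors is inverted with it.

For kept indices $i<j$, let $k$ have the highest priority in $[i,j]$. Then $f_i\le f_k\le f_j$, with at least one strict inequality. Hence at most $D$ indices are kept.

On each side of $j$, the ancestor events are record events. They are independent and have probabilities $1/(|i-j|+1)$. Given the priority of $j$, the two sides are independent, and on each side the probability of having no inverted ancestor is nondecreasing in that priority. The two events are therefore positively correlated. So $j$ is kept with probability at least $\prod_i(1+1/|i-j|)^{-1}$, where the product runs over the indices inverted with $j$. Taking expectations proves (11).

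**The random graph.** Put $\eta=\sum_{k=1}^n1/k$. Each vertex $v$ makes $\Delta$ independent draws. A draw selects the parent $v-k$ with probability $1/(k\eta)$ for $1\le k\le n$, and is discarded if $v-k<1$. Repeated edges are merged.

Fix a vertex set $K$. For $v\in K$, let $f(v)$ be the largest number of vertices on a path inside $K$ that ends at $v$. Put

$$\lambda_v=\sum_{u\in K,\ u<v,\ f(u)\ge f(v)}\frac1{(v-u)\eta}.$$

Condition on the draws of all earlier vertices and fix $z\ge0$. Let $f_*$ be the largest integer for which one draw of $v$ lands in $\{u\in K:u<v,\ f(u)\ge f_*\}$ with probability greater than $z$. If there is no such integer, then $\lambda_v\le z$. Otherwise, $\lambda_v>z$ forces $f(v)\le f_*$, so all $\Delta$ draws miss that set.

Thus, conditionally, $\Pr(\lambda_v>z)\le e^{-\Delta z}$ and $\mathbb Ee^{\Delta\lambda_v/2}\le2$. It follows that $\Pr(\sum_v\lambda_v>6n/\Delta)\le2^ne^{-3n}$. By a union bound, with probability at least $4/5$ every set $K$ satisfies

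$$\sum_{u<v\text{ in }K,\ f(u)\ge f(v)}\frac1{v-u}\le\frac{6n\eta}{\Delta}.\tag{12}$$

**Long paths.** Assume (12) and let $|K|\ge7n/8$. Consider the intervals of $\{1,\dots,n\}$ in which more than half of the vertices lie outside $K$. A minimal subfamily with the same union covers each point at most twice. The union therefore has at most $4(n-|K|)\le n/2$ points.

Every vertex $v$ outside this union lies in $K$. For any other $u\in K$, the ranks of $u$ and $v$ within $K$ differ by some $r\ge1$ with $r+1\ge(|u-v|+1)/2$. Hence $r\ge|u-v|/4$.

Apply (11) to $f$ on $K$, and retain only the terms for these at least $n/2$ vertices. By (12), their inner sums total at most $48n\eta/\Delta$. Jensen's inequality gives

$$\max_{v\in K}f(v)\ge\frac n2e^{-96\eta/\Delta}\ge cn^{1-96/\Delta}.$$

**Degrees and common parents.** At most $n/100$ vertices have outdegree above $100\Delta$. The expected number of pairs $v<v'$ with two common parents is at most

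$$\Big(\frac\Delta\eta\Big)^4\sum_{v<v'}\Big(\sum_{u<v}\frac1{(v-u)(v'-u)}\Big)^2\le\Big(\frac\Delta\eta\Big)^4n\sum_{k\ge1}\Big(\frac{1+\log k}{k}\Big)^2.$$

For $\Delta\le c\log n$, this is at most $n/200$. By Markov's inequality, some outcome satisfies (12) and has at most $n/100$ such pairs.

Mark one vertex of each pair and every vertex of large outdegree. Remove all edges at marked vertices. Properties 1 and 2 now hold. The marked vertices and any $n/10$ others number at most $n/8$ in total, so property 3 follows from the preceding paragraph. □

## D Proof of the strided guarantee

### D.1 Choosing the strand length

Put $L=\lceil30\kappa/\varepsilon\rceil\le31\kappa/\varepsilon$ and $m=\lfloor H^{1/(2L)}\rfloor$. If $m=1$, sequential generation proves Theorem 4.1. Assume that $m\ge2$.

Append independent standard normals until the length is a multiple $H'\le2H$ of $m^{2L}$. This preserves the condition number and does not affect the generation of earlier positions. Discarding the added positions cannot increase either divergence.

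We will construct plans with at most $3H'/m$ batches and error at most $13\kappa H'/L$. This suffices, because

$$3H'/m\le12H^{1-1/(2L)}\le12H^{1-\varepsilon/(62\kappa)},\qquad 13\kappa H'/L\le\varepsilon H.$$

At level $a\in\{L,\dots,2L-1\}$, cut the sequence into consecutive *groups* of length $m^{a+1}$. Cut each group into $m$ consecutive *strands* of length $\ell=m^a$. A pair has level $a$ if it lies in one group but in different strands. Each pair has at most one level.

With $\Theta=T^{-1}$, put

$$E_a=\sum_{i<j\text{ of level }a}\big(\lambda_{\max}\Theta_{ji}^2+T_{ji}^2/\lambda_{\min}\big).$$

Since $\|\Theta\|_{\mathrm F}^2\le H'/\lambda_{\min}$ and $\|T\|_{\mathrm F}^2\le H'\lambda_{\max}$, some level has $E_a\le2\kappa H'/L$. Fix this level. Both plans complete the groups from left to right.

### D.2 The masked plan

In stage $k$ of a group, generate the $k$th position of each strand. Let each position see the earlier groups and the earlier part of its own strand. This uses $H'/m$ batches.

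While a position moves, its context is clean and fixed, so (3) draws it from its exact conditional law given that context. Given the earlier groups, the strands of a group $B$ are therefore independent, and each has the correct law.

Thus the target and generated conditionals of $B$ have the same mean. Their covariances are $K=T_{BB}T_{BB}^{\mathsf T}$ and its strandwise block diagonal $K_0$. Neither depends on the prefix value, so each divergence adds over groups. Since $\operatorname{tr}(K_0^{-1}K)=|B|$, the two divergences for this group sum to $\frac12(\operatorname{tr}(K^{-1}K_0)-|B|)$.

Index blocks by the strands of $B$. Then

$$K_{rr}=T_{rr}T_{rr}^{\mathsf T}+\sum_{r'<r}T_{rr'}T_{rr'}^{\mathsf T},\qquad (K^{-1})_{rr}=\Theta_{rr}^{\mathsf T}\Theta_{rr}+\sum_{r'>r}\Theta_{r'r}^{\mathsf T}\Theta_{r'r}.$$

We have $\Theta_{rr}=T_{rr}^{-1}$, $\|T_{rr}\|^2\le\lambda_{\max}$ and $\|K^{-1}\|\le1/\lambda_{\min}$. Hence

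$$\operatorname{tr}\big((K^{-1})_{rr}K_{rr}\big)\le\ell+\lambda_{\max}\sum_{r'>r}\|\Theta_{r'r}\|_{\mathrm F}^2+\lambda_{\min}^{-1}\sum_{r'<r}\|T_{rr'}\|_{\mathrm F}^2.$$

Summing over strands and groups gives $\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le E_a/2\le\kappa H'/L$. This proves statement 2.

### D.3 The unmasked plan

**Random delays.** Give each strand an independent uniform delay $o\in\{0,\dots,\ell-1\}$. Generate its $k$th position in stage $o+k$ of its group, and drop empty stages. This uses at most $2H'/m$ batches, each of size at most $m$.

With $J_j$ and $B_j$ as in Appendix A.2, put $c_j=\operatorname{Cov}(X_{B_j},X_j\mid X_{J_j})$. Fix $j$, an earlier strand in its group, and all delays except that strand's.

Different values of the remaining delay place different positions $i$ of the strand in $B_j$, or place none. When $i\in B_j$, the set $J_j$ consists of a fixed set and the strand's positions before $i$. The residuals $X_i-\mathbb E[X_i\mid X_{J_j}]$ obtained for different $i$ are therefore orthogonal, and each has variance at most one. By Bessel's inequality, their squared covariances with $X_j$ sum to at most one. Averaging over the delay and summing over strands gives $\mathbb E\|c_j\|^2\le m/\ell$.

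Set $\delta=(L^2\kappa^3m)^{-1/2}$. For some choice of delays, at most $H'm^2L^2\kappa^3/\ell$ positions have $\|c_j\|>\delta$. Split every batch containing such a position into singletons.

Since $L\ge\max\{30,\kappa\}$, we have $\ell\ge m^42^{L-4}\ge m^4L^5\ge m^4L^2\kappa^3$. The splitting therefore adds at most $H'/m$ batches. It does not change $J_j$, $B_j$ or $c_j$ in other batches. In the resulting plan, $\|c_j\|\le\delta$ for every $j$.

**The volume excess.** Write $\bar h_j=\operatorname{Var}(X_j\mid X_{J_j})$. We have $X_j=\sqrt{d_j}\,(\zeta_j-\sum_{i<j}\Theta_{ji}X_i)$, where $\zeta_j$ is standard normal and independent of $X_{<j}$. While position $j$ moves,

$$x_j\le\frac{\bar h_j}{d_j}-1\le\lambda_{\max}\sum_{i<j,\ i\notin J_j}\Theta_{ji}^2.$$

Every pair in this sum has level $a$. By (4), $V\le E_a/2\le\kappa H'/L$.

**Interactions within a batch.** By (5), it remains to bound $\|U^{-1}\|_{\mathrm F}^2$. For this calculation, draw $X\sim P$ and start the sampler at $\xi=F^{-1}X$. It ends at $X$, and $\|U^{-1}\|_{\mathrm F}^2=\sum_j\mathbb E\xi_j^2$.

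Within one batch, use the variable $s=b^2/\alpha^2\in[0,\infty)$ and put $y_j=\widehat Y_j/\alpha$. Equation (3) becomes

$$\frac{dy_j}{ds}=\frac{y_j-\mu_j}{2(h_j+s)},\qquad y_j(0)=X_j.$$

With $\nu_j=\mathbb E[X_j\mid X_{J_j}]$ and $K_j=\operatorname{Cov}(X_{B_j}\mid X_{J_j})$, Gaussian conditioning gives

$$\mu_j-\nu_j=c_j^{\mathsf T}(K_j+sI)^{-1}\big(y_{B_j}-\mathbb E[X_{B_j}\mid X_{J_j}]\big),\qquad \bar h_j-h_j=c_j^{\mathsf T}(K_j+sI)^{-1}c_j.$$

Define $z_j=(y_j-\nu_j)/\sqrt{\bar h_j+s}$. It has $L^2$ norm one at $s=0$ and tends to $\xi_j$ as $s\to\infty$. Its derivative is

$$z_j'=\frac{(\bar h_j-h_j)z_j}{2(h_j+s)(\bar h_j+s)}-\frac{\mu_j-\nu_j}{2(h_j+s)\sqrt{\bar h_j+s}}.$$

Let $N(s)$ be the largest $L^2$ norm of $z_j(s)$ in the batch, and put $\theta=s+1/\kappa$. Since $\lambda_{\min}\ge1/\kappa$, the numbers $h_j+s$ and $\bar h_j+s$ and the eigenvalues of $K_j+sI$ are all at least $\theta$. For $i\in B_j$, we have $J_i\subseteq J_j$, so

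$$\big\|y_i-\mathbb E[X_i\mid X_{J_j}]\big\|_{L^2}\le\sqrt{1+s}\,N+1\le\sqrt{\kappa\theta}\,(N+1).$$

Using $\|c_j\|\le\delta\le\theta$, we obtain

$$\|z_j'\|_{L^2}\le\frac{\delta^2N}{2\theta^3}+\frac{\delta\sqrt{m\kappa}\,(N+1)}{2\theta^2}\le\frac{\delta\sqrt{m\kappa}}{\theta^2}\,(N+1).$$

The coefficient integrates over $s\in[0,\infty)$ to $\delta\sqrt m\,\kappa^{3/2}=1/L$. Grönwall's inequality gives $N(\infty)\le2e^{1/L}-1\le1+4/L$. Hence $\mathbb E\xi_j^2\le1+24/L$ for every $j$, and (5) yields

$$\mathrm{KL}(P\|Q)\le\frac{12H'}{L}+\frac{\kappa H'}{L}\le\frac{13\kappa H'}{L}.$$

This proves statement 1. □

## E Additional related work

**Depth for a known target.** Wen et al. (2026) determine the number of rounds needed by masked diffusion on several structured discrete families, under a budget for KL from target to output. Their lower bounds allow value-dependent schedules, which ours do not. Their predictor reads completed positions on both sides and commits each position in a single round. Ours reads only earlier positions, at arbitrary intermediate noise levels.

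**Queries to an unknown target.** Anari et al. (2024), Xun & Price (2026), Chen & Wang (2026) and Kou & Wang (2026) study the rounds or queries needed to sample through an oracle. Liu (2026) treats Gaussian targets with full smoothed scores. In Theorem 3.1, the scheduler knows the covariance and the denoiser is exact. The bound applies to the sampler (1), and its cause is the causal restriction.

**Conditional approximations.** A plan with singleton batches generates a Vecchia approximation (Vecchia, 1988). The KL optimality used in Lemma A.2 is standard in that setting (Schäfer et al., 2021). Those works limit the sizes of the conditioning sets, whereas we limit the depth in a prescribed order. Strided generation was used by Karami & Ghodsi (2026) in a permutation-equivariant architecture. Theorem 4.1 supplies a choice of stride with a guarantee for every Gaussian target.

**Sources of the proof techniques.** The readings in (2) are modeled on the parity symbols of a tree code (Schulman, 1996). The derivative $\partial\Phi/\partial\omega_v$ in Lemma B.2 is a Gaussian case of the relation between mutual information and estimation error (Guo et al., 2005). The rescaling in that lemma is a capped form of matrix scaling (Sinkhorn, 1964).
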